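\documentclass[11pt]{article}
\usepackage{mathptmx,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\en}{\mathbf{en}}
\newcommand{\req}{\mathbf{req}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\suc}{\mathit{succ}}
\newcommand{\on}{\mathit{on}}
\newcommand{\off}{\mathit{off}}

\begin{document}

\title{Coalitional Resource Games in the W-Hierarchy:\\ Few Agents versus Few Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Coalitional Resource Game (CRG), agents pool their endowments to pay for goals that satisfy all of them. Shrot, Aumann and Kraus (AAMAS 2009) and Chitnis, Hajiaghayi and Liaghat (AAAI 2011) asked which parts of such a game make it hard to decide whether a coalition is successful (the SC problem). We answer in terms of the W-hierarchy.
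\begin{enumerate}
\item Parameterized by the size of the coalition, SC is W[2]-complete, even with binary numbers. The upper bound comes from a general theorem: for every $t\ge2$, weighted satisfiability of $t$-normalized formulas stays in W[$t$] when the bottom gates are replaced by polynomial inequalities of fixed degree with arbitrary integer coefficients. In particular, 0/1 integer programming parameterized by the number of ones is W[2]-complete. This extends Lohrey's recent bound for Subset Sum to arbitrary systems of inequalities.
\item Parameterized by the number of resources, and with unary numbers, SC is W[2]-hard when no goal is shared and W[SAT]-hard when the agent--goal graph is a forest. Both cases are in XP. We also obtain that unary multiple-choice knapsack is W[2]-hard, and unary multi-criteria shortest path is W[SAT]-hard, in the number of constraints.
\item Parameterized by the number of agents plus resources, SC with unary numbers is W[1]-complete. The fixed-parameter tractability stated for this parameter in both earlier papers therefore fails unless FPT${}={}$W[1]. The Conflicting Coalitions problem, left open for this parameter, is co-W[1]-hard with unary numbers. With binary numbers it is co-NP-complete for two agents and three resources.
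\end{enumerate}
\end{abstract}

\section{Introduction}

\subsection{Coalitions and Resources}
An agent that cannot afford any of its goals may still reach one by joining others. Wooldridge and Dunne~\cite{WD} introduced coalitional resource games to model this, and showed that most natural questions about them are intractable. In applications, however, a coalition may have few members, or there may be few kinds of resources. One would like to know how much each restriction helps.

The question is also one about integer programs. A small coalition gives a program with many constraints whose solution has few nonzero entries. A small set of resources gives a program with few numerical constraints whose solution has many nonzero entries. We show that the first kind is no harder than Dominating Set, however large its coefficients are. The second kind is at least that hard even with small coefficients and independent choices, and it is hard for the entire W-hierarchy once the choices are linked along a tree.

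\subsection{Formal Model of Coalitional Resource Games}
A CRG $\Gamma$ consists of non-empty finite sets $Ag$ of \emph{agents}, $G$ of \emph{goals} and $R$ of \emph{resources}, together with
\begin{itemize}
\item a set $G_i\subseteq G$ of goals \emph{wanted} by each agent $i$,
\item a non-negative integer \emph{endowment} $\en(i,r)$ for each agent $i$ and resource $r$,
\item a non-negative integer \emph{requirement} $\req(g,r)$ for each goal $g$ and resource $r$.
\end{itemize}
Both functions extend to sets by summation. A \emph{coalition} is a non-empty set $C\subseteq Ag$. A set $H\subseteq G$ \emph{satisfies} $C$ if it meets $G_i$ for every $i\in C$. It is \emph{feasible} for $C$ if $\req(H,r)\le\en(C,r)$ for every $r$. We write $\suc(C)$ for the family of sets with both properties, and call $C$ \emph{successful} if $\suc(C)\ne\emptyset$.

Numbers are written in binary unless we call the instance \emph{unary}. The \emph{goal graph} is the bipartite graph that joins each agent to the goals it wants. A game is \emph{private} if the sets $G_i$ are pairwise disjoint, and \emph{acyclic} if its goal graph is a forest. Every private game is acyclic. We write $N$ for the input length and $[n]$ for $\{1,\dots,n\}$.

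\section{Problem Definitions and Previous Work}

\subsection{Problems Related to Coalition Formation}
A set $H$ \emph{respects} a resource bound $\bb$ if $\req(H,r)\le\bb(r)$ for every $r$. Each problem below receives a CRG along with the objects named in its question.
\begin{enumerate}
\item \textsc{Successful Coalition} (SC): Is $C$ successful?
\item \textsc{Exists a Successful Coalition of Size $k$} (ESCK): Is some coalition with exactly $k$ members successful? Here $1\le k\le|Ag|$, and the parameter $|C|$ means $k$.
\item \textsc{Necessary Resource} (NR): Does every $H\in\suc(C)$ have $\req(H,r)>0$?
\item \textsc{Strictly Necessary Resource} (SNR): Do SC and NR both answer YES for $C$ and $r$?
\item \textsc{$(C,G_0,r)$-Optimality} (CGRO): Does the given $G_0\in\suc(C)$ minimize $\req(\cdot,r)$ over $\suc(C)$?
\item \textsc{R-Pareto Efficient Goal Set} (RPEGS): Is it true that no $H\in\suc(C)$ needs at most as much of every resource as $G_0$, and less of some resource?
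\item \textsc{Successful Coalition with Resource Bound} (SCRB): Does some $H\in\suc(C)$ respect $\bb$?
\item \textsc{Conflicting Coalitions} (CC): Is it true for all $H_1\in\suc(C_1)$ and $H_2\in\suc(C_2)$ that $H_1$ and $H_2$ respect $\bb$ while $H_1\cup H_2$ does not?
\end{enumerate}

Shrot et al.~\cite{SAK} began the parameterized study of CRGs and showed that SC is para-NP-hard in $|R|$. Chitnis et al.~\cite{CHL} proved that SC is W[1]-hard in $|C|$, and used SC as the source of reductions to the other problems. The two papers state that problems 1--7 are FPT in $|Ag|+|R|$. The second leaves CC open for that parameter and proposes $|Ag|$ as a further parameter to study.

\subsection{Related Problems on Numbers}
Downey and Fellows~\cite{DF2} showed that Subset Sum is W[1]-hard in the number $k$ of chosen integers. Buss and Islam~\cite{BI} placed it in W[3]. Abboud, Lewi and Williams~\cite{ALW} placed it in W[1] when the $n$ integers are bounded by $n^{2k}$, and gave a randomized reduction to Clique in general. The best unconditional bound is membership in W[2], due to Lohrey~\cite{Lohrey}. His proof uses the fact that a false equation is exposed by two adjacent digit positions. A false inequality has no such witness, so the argument does not apply to systems of inequalities. Variants of the W-hierarchy with unweighted gates such as majority were studied by Fellows et al.~\cite{FFHMR}.

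With few constraints and unary numbers, W[1]-hardness is known for Bin Packing~\cite{JKMS} and for multidimensional Subset Sum~\cite{GKO}. A special case of the latter is W[1]-complete~\cite{Cutwidth}. Bodlaender, Hanaka and Otachi~\cite{BHO} recently drew attention, in the case of Bin Packing, to the difficulty of locating such problems among the parameterized classes. We know of no earlier hardness result beyond W[1] for unary multiple-choice knapsack or multi-criteria shortest path in the number of constraints.

\section{Parameterized Complexity}
We follow~\cite{DFbook,FG}. A problem with parameter $k$ is in FPT if it can be solved in time $f(k)N^{O(1)}$, and in XP if it can be solved in time $N^{f(k)}$. Throughout, $f$ denotes a computable function. An \emph{FPT-reduction} is a deterministic many-one reduction that runs in time $f(k)N^{O(1)}$ and produces a parameter of at most $f(k)$.

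The \emph{weight} of a 0/1 assignment is its number of ones. \emph{Weighted satisfiability} asks for a satisfying assignment of weight exactly $k$, with parameter $k$. The \emph{weft} of a Boolean circuit is the largest number of gates of fan-in more than two on a path from an input to the output.

\begin{definition}
A problem is in \textup{W[$t$]} if it FPT-reduces to weighted satisfiability of circuits of weft at most $t$ and constant depth. It is in \textup{W[SAT]} if it FPT-reduces to weighted satisfiability of arbitrary Boolean formulas.
\end{definition}

We have $\mathrm{FPT}\subseteq\mathrm{W}[1]\subseteq\mathrm{W}[2]\subseteq\dots\subseteq\mathrm{W[SAT]}$. The prefix ``co-'' denotes complements. We use the following standard facts.
\begin{itemize}
\item Clique is W[1]-complete and Dominating Set is W[2]-complete, in the solution size.
\item For $t\ge2$, weighted satisfiability is W[$t$]-complete for \emph{$t$-normalized} formulas. These have $t$ alternating layers of AND and OR gates over literals, with AND at the top.
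\item Deciding whether a finite relational structure satisfies an existential first-order sentence is in W[1], with the length of the sentence as parameter.
\end{itemize}

\begin{definition}
Let $t\ge2$ and $\delta\ge1$. A \textbf{$(t,\delta)$-threshold formula} on 0/1 variables $y_1,\dots,y_n$ has $t-1$ alternating layers of AND and OR gates, with AND at the top. The inputs of the lowest layer are inequalities $q(y)\le0$, where each $q$ is a multilinear polynomial of degree at most $\delta$ with integer coefficients written in binary.
\end{definition}

Thus a $(2,1)$-threshold formula is a 0/1 integer linear program, and a $(2,2)$-threshold formula is a 0/1 program with quadratic constraints.

\section{Our Results \& Techniques}
We prove two main theorems.

\begin{theorem}\label{thm:threshold}
For all fixed $t\ge2$ and $\delta\ge1$, weighted satisfiability of $(t,\delta)$-threshold formulas is \textup{W[$t$]}-complete. In particular, deciding whether $Ay\le b$ has a 0/1 solution of weight $k$, for integer $A$ and $b$ written in binary, is \textup{W[2]}-complete in $k$.
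\end{theorem}

\begin{theorem}\label{thm:resources}
Parameterized by $|R|$, the problem SC on unary games is
\begin{itemize}
\item \textup{W[2]}-hard for private games,
\item \textup{W[SAT]}-hard for acyclic games in which each goal is wanted by at most three agents,
\item in \textup{XP} for all acyclic games.
\end{itemize}
\end{theorem}

Figure~\ref{fig} summarizes the resulting classification. It shows an asymmetry between agents and resources. By its third and fourth rows, any instance of SC with $k$ agents FPT-reduces to a unary private instance with $f(k)$ resources. Unary acyclic instances with few resources cannot be reduced to instances with few agents unless W[SAT]${}={}$W[2].

\begin{figure}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}\hline
Parameter & Games & SC, ESCK, SCRB & NR, CGRO, RPEGS\\\hline
$|Ag|+|R|$ & unary & W[1]-complete & co-W[1]-complete\\\hline
$|Ag|+|R|$ & binary & W[1]-hard, in W[2] & co-W[1]-hard, in co-W[2]\\\hline
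$|C|$ or $|Ag|$ & unary or binary & W[2]-complete & co-W[2]-complete\\\hline
$|R|$ & unary, private & W[2]-hard & co-W[2]-hard\\\hline
$|R|$ & unary, acyclic & W[SAT]-hard & co-W[SAT]-hard\\\hline
\end{tabular}
\caption{The classification. SNR has both lower bounds of each row. CC is treated in Section~\ref{sec:cc}.}\label{fig}
\end{figure}

The proof of Theorem~\ref{thm:threshold} combines three known tools. First, a strict inequality is a disjunction of a few equations~\cite{HP,VW}. Second, these equations can be reduced modulo a small prime. Third, squaring a vector of digits turns an equation into conditions on pairs of summands~\cite{ALW}. Two observations make this a deterministic reduction that preserves the weft. All outcomes of the pairwise conditions can be listed in FPT time, so nothing has to be guessed for an individual constraint. Moreover, a prime errs in only one direction, so a single quantifier over primes serves all constraints.

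Theorem~\ref{thm:resources} uses convexity to force many choices to agree. This idea goes back to Behrend~\cite{Behrend} and appears in hardness proofs in~\cite{JKMS,ABHS}. In our use of it, the agents also choose \emph{which} of $k$ variables to make claims about, and the number of claims is not fixed in advance. This freedom lets them evaluate unbounded disjunctions while $2k+2$ resources keep every claim truthful.

\section{Problems Related to Resources and Resource Bounds}
Two lemmas let us treat problems 1--7 together. The first follows the scheme of Chitnis et al.~\cite{CHL}. We give the reductions in full because we need them to preserve the structure of the goal graph. Also, the reduction to SCRB in~\cite{CHL} outputs a NO instance on every input; the correct direction is the one below.

\begin{lemma}\label{lem:transfer}
SC reduces in polynomial time to ESCK, SCRB and SNR, and to the complements of NR, SNR, CGRO and RPEGS. The new game has at most $|C|+1$ agents and $|R|+2$ resources. The reductions preserve each of the properties unary, private and acyclic.
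\end{lemma}
\begin{proof}
Delete the agents outside $C$. For ESCK take $k=|C|$. For SCRB take $\bb(r)=\en(C,r)+1$. For SNR add a resource of which every goal needs one unit, give $|G|$ units of it to one agent, and ask about this resource. In each case the answer equals that of SC.

For RPEGS add a goal $g'$ that nobody wants and that needs $\en(C,r)+1$ units of each $r$. Put $G_0=\{g'\}$. The family $\suc(C)$ is unchanged, and each of its members needs less of every resource than $G_0$. So RPEGS answers NO exactly when $C$ is successful.

For the remaining reductions, add to the coalition an agent $a_0$ with private goals $g^+$ and $g^-$, and give each $i\in C$ a new private goal $d_i$. Add resources $r'$ and $r''$, of which $a_0$ owns $1$ and $|C|$ units respectively. The goal $g^-$ needs one unit of $r'$, the goal $g^+$ needs $|C|$ units of $r''$, and each $d_i$ needs one unit of $r''$. All other new values are zero.

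The set $G_0=\{g^-\}\cup\{d_i:i\in C\}$ is successful and uses one unit of $r'$. A successful set that does not use $r'$ contains $g^+$ and hence no $d_i$, so its old goals form a successful set in the original game. Conversely, any such set remains successful after adding $g^+$, and it does not use $r'$. Hence NR, SNR and CGRO for $r'$ answer NO exactly when SC answers YES.
\end{proof}

\begin{lemma}\label{lem:program}
Given an instance of SC, ESCK or SCRB, or of the complement of NR, CGRO or RPEGS, we can construct in polynomial time a system of at most $|Ag|+2|R|+2$ linear inequalities that has a 0/1 solution of weight $2|C|$ if and only if the answer is YES. Unary instances give polynomially bounded coefficients.
\end{lemma}
\begin{proof}
We start from the program of~\cite{CHL}:
\[
\sum_{g\in G_i}x_g\ge y_i\quad(i\in Ag),\qquad
\sum_{g\in G}\req(g,r)\,x_g\le\sum_{i\in Ag}\en(i,r)\,y_i\quad(r\in R).
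\]
For ESCK add $\sum_i y_i=k$. Otherwise replace $y$ by the indicator vector of $C$. Write $U_r=\sum_g\req(g,r)x_g$ and add
\begin{itemize}
\item for SCRB, $U_r\le\bb(r)$ for every $r$;
\item for the complement of NR, $U_r\le0$;
\item for the complement of CGRO, $U_r\le\req(G_0,r)-1$;
\item for the complement of RPEGS, $U_r\le\req(G_0,r)$ for every $r$, and $\sum_rU_r\le\sum_r\req(G_0,r)-1$.
\end{itemize}
The system has a 0/1 solution exactly when the answer is YES. A solution stays valid if we keep one chosen goal for each member of the coalition and discard the rest. Its weight is then at most $2|C|$. Adding $2|C|$ variables that occur in no inequality lets us make the weight exactly $2|C|$.
\end{proof}

\section{The Parameter $|C|$: Case of Bounded Agents}

\subsection{From an Inequality to Conditions on Pairs}

\begin{lemma}\label{lem:prefix}
Let $a_1,\dots,a_K$ be integers with $|a_i|<2^L$, and put $Y_h=\sum_i\lfloor a_i/2^h\rfloor$. If $Y_0>0$, then $1\le Y_h\le K$ for some $0\le h<L$. If $Y_0\le0$, then $-K2^L\le Y_h\le0$ for all $h\ge0$.
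\end{lemma}
\begin{proof}
Suppose $Y_0>0$. Every term of $Y_L$ is $0$ or $-1$, so some $h<L$ has $Y_h\ge1$ and $Y_{h+1}\le0$. Since $\lfloor a/2^h\rfloor\le2\lfloor a/2^{h+1}\rfloor+1$, we get $Y_h\le2Y_{h+1}+K\le K$.

Suppose $Y_0\le0$. Then $Y_h\le Y_0/2^h\le0$, and every term of $Y_h$ is at least $-2^L$.
\end{proof}

Let $X=(X_1,\dots,X_K)$ range over a product $V_1\times\dots\times V_K$ of finite sets. A \emph{test} is a conjunction of conditions of the form $\neg(X_i=u\wedge X_j=v)$, where $i=j$ is allowed.

\begin{lemma}\label{lem:tests}
Let $K\ge2$ and $L\ge1$. Let $a_i:V_i\to\mathbb Z$ be given by tables with $|a_i(u)|<2^L$, and put $Y(X)=\sum_ia_i(X_i)$. For every prime $p$ we can construct, in time $f(K)\,(pL\sum_i|V_i|)^{O(1)}$, a disjunction $E_p$ of tests such that for every $X$:
\begin{enumerate}
\item if $Y(X)>0$, then $E_p(X)$ is true for every prime $p$;
\item if $Y(X)\le0$, then $E_p(X)$ is true for at most $KL(L+K)$ primes $p$.
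\end{enumerate}
\end{lemma}
\begin{proof}
Put $Y_h(X)=\sum_i\lfloor a_i(X_i)/2^h\rfloor$. We will construct $E_p$ so that
\begin{equation}\label{eq:Ep}
E_p(X)\text{ is true}\iff Y_h(X)\equiv c\pmod p\ \text{ for some }0\le h<L\text{ and }c\in[K].
\end{equation}
The first property then follows from Lemma~\ref{lem:prefix}. For the second, suppose $Y(X)\le0$. Each of the $KL$ integers $c-Y_h(X)$ lies between $1$ and $K2^{L+1}\le2^{L+K}$, so it has at most $L+K$ prime divisors. By \eqref{eq:Ep}, only these primes make $E_p(X)$ true.

\emph{Construction.} Let $m$ be the least positive integer with $K^m\ge p$. For $0\le h<L$ and $u\in V_i$, let $D_{h,i}(u)\in\{0,\dots,K-1\}^m$ be the vector of base-$K$ digits of the least non-negative residue of $\lfloor a_i(u)/2^h\rfloor$ modulo $p$. Call a vector $\sigma\in\{0,\dots,K^2-1\}^m$ \emph{admissible} if $\sum_{e=0}^{m-1}\sigma_eK^e$ is congruent modulo $p$ to a member of $[K]$. The right side of \eqref{eq:Ep} says exactly that $\sum_iD_{h,i}(X_i)$ is admissible for some $h$.

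Fix $h$ and an admissible $\sigma$. Put $w_1(u)=D_{h,1}(u)-\sigma$, and $w_i(u)=D_{h,i}(u)$ for $i>1$. Then $\sum_iD_{h,i}(X_i)=\sigma$ if and only if
\begin{equation}\label{eq:gram}
\Big\|\sum_iw_i(X_i)\Big\|^2=\sum_{i,j}\langle w_i(X_i),w_j(X_j)\rangle=0.
\end{equation}
Each inner product is an integer of absolute value at most $mK^4$. For every $K\times K$ matrix $\Lambda$ of such integers whose entries sum to zero, define the test
\[
T_{h,\sigma,\Lambda}=\bigwedge_{i,j,u,v\,:\ \langle w_i(u),w_j(v)\rangle\ne\Lambda_{ij}}\neg(X_i=u\wedge X_j=v).
\]
It holds exactly when $\Lambda$ is the matrix of the inner products in \eqref{eq:gram}. Hence \eqref{eq:gram} holds if and only if $T_{h,\sigma,\Lambda}$ holds for some $\Lambda$. Let $E_p$ be the disjunction of these tests over all $h$, admissible $\sigma$ and $\Lambda$. This gives \eqref{eq:Ep}.

\emph{Size.} We have $K^m<Kp$ and $m\le1+\log_2p$. There are $L$ choices of $h$, at most $K^{2m}\le K^2p^2$ choices of $\sigma$, and at most $(3mK^4)^{K^2}$ choices of $\Lambda$. Since $m^{K^2}\le(K^2)!\,\exp(m)\le3\,(K^2)!\,p^2$, there are at most $f(K)Lp^4$ tests. Each has at most $(\sum_i|V_i|)^2$ conditions, and all can be listed within the stated time.
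\end{proof}

\subsection{Threshold Formulas}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
An AND or an OR of literals can be written as a linear inequality. So $t$-normalized formulas are $(t,\delta)$-threshold formulas, which proves hardness.

For membership, let $\Phi$ be a $(t,\delta)$-threshold formula with $n$ variables and $J$ inequalities. We may assume $1\le k\le n$. Describe an assignment of weight $k$ by a tuple $x\in[n]^k$ of distinct indices. We encode $x$ by variables $z_{i,u}$ that stand for $x_i=u$, subject to the clauses
\begin{equation}\label{eq:encoding}
\bigvee_{u\in[n]}z_{i,u}\quad(i\in[k]),\qquad\neg z_{i,u}\vee\neg z_{j,u}\quad(i<j,\ u\in[n]).
\end{equation}
The assignments of weight $k$ that satisfy \eqref{eq:encoding} are exactly the encodings of such tuples.

Let $K\ge2$ be the number of sets $S\subseteq[k]$ with $|S|\le\delta$. For each of them put $V_S=[n]^S$ and $X_S=(x_i)_{i\in S}$. Given a multilinear polynomial $q$ of degree at most $\delta$, let $a_S(u)$ be its coefficient of $\prod_{i\in S}y_{u_i}$ if $u\in V_S$ has distinct entries, and zero otherwise. The value of $q$ on the assignment described by $x$ is $\sum_Sa_S(X_S)$. Lemma~\ref{lem:tests} therefore gives a formula $E_{q,p}$ for every prime $p$. A condition $X_S=u$ is a conjunction of at most $\delta$ of the variables $z$. So $E_{q,p}$ is an OR of ANDs of formulas of constant size, and these can be built from gates of fan-in two.

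Choose $L\ge1$ so that, for each inequality $q\le0$ of $\Phi$, the coefficients of $q$ and $1-q$ are smaller than $2^L$ in absolute value. Let $\mathcal P$ consist of the first $2JKL(L+K)+1$ primes. They are bounded by $f(k)N^{O(1)}$. By Lemma~\ref{lem:tests}, for every $x$ some $p\in\mathcal P$ is \emph{exact} for $x$: for all $J$ polynomials at once, $E_{q,p}$ has the truth value of $q>0$, and $E_{1-q,p}$ has the truth value of $1-q>0$.

\emph{Suppose $t$ is even.} Then the lowest layer of $\Phi$ consists of AND gates. Introduce a variable $\pi_p$ for each $p\in\mathcal P$. Add the clauses \eqref{eq:encoding} and $\bigvee_p\pi_p$ to the top gate and ask for weight $k+1$. A satisfying assignment then encodes one tuple $x$ and one prime $p$. Replace every inequality $q\le0$ by
\[
\bigwedge_{p\in\mathcal P}\big(\neg\pi_p\vee\neg E_{q,p}\big).
\]
Whichever prime is chosen, this formula implies $q\le0$. If the prime is exact for $x$, the two have the same value. The gates above are monotone, so $x$ satisfies $\Phi$ if and only if $x$ together with some prime satisfies the new formula. By De Morgan's laws and distributivity, each replacement is an AND of ORs of constant-size formulas. Its AND merges with the lowest layer of $\Phi$, and the weft is at most $t$.

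\emph{Suppose $t$ is odd.} Then $t\ge3$ and the lowest layer of $\Phi$ consists of OR gates. Over the integers, $q\le0$ is equivalent to $1-q>0$. Let $\Phi_p$ arise from $\Phi$ by replacing each inequality $q\le0$ with $E_{1-q,p}$. By monotonicity, $\Phi$ implies every $\Phi_p$. If $p$ is exact for $x$, then $\Phi$ and $\Phi_p$ agree on $x$. Hence $\Phi$ agrees with $\bigwedge_{p\in\mathcal P}\Phi_p$ on every $x$. The OR of each $E_{1-q,p}$ merges with the lowest layer. The conjunction over $\mathcal P$ and the clauses \eqref{eq:encoding} merge with the top layer. The weft is again at most $t$, and we ask for weight $k$.

In both cases the depth depends only on $t$ and $\delta$, and the construction takes time $f(k)N^{O(1)}$.
\end{proof}

\subsection{Small Coalitions}

\begin{theorem}\label{thm:agents}
Parameterized by $|C|$ or by $|Ag|$, with unary or binary numbers,
\begin{itemize}
\item SC, ESCK and SCRB are \textup{W[2]}-complete,
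\item NR, CGRO and RPEGS are \textup{co-W[2]}-complete,
\item SNR is hard for both classes.
\end{itemize}
\end{theorem}
\begin{proof}
Membership follows from Lemma~\ref{lem:program} and Theorem~\ref{thm:threshold}, since $|C|\le|Ag|$. By Lemma~\ref{lem:transfer}, it remains to reduce Dominating Set to unary SC with $k$ agents.

Agent $i\in[k]$ has a private goal $g_{i,v}$ for every vertex $v$. There is a resource $r_w$ for every vertex $w$. The goal $g_{i,v}$ needs none of $r_w$ if $v$ equals or is adjacent to $w$, and one unit otherwise. Agent $1$ owns nothing, and every other agent owns one unit of every resource. Put $C=Ag$.

If $C$ is successful, it is successful with one goal per agent. The set $\{g_{1,v_1},\dots,g_{k,v_k}\}$ needs at most $k-1$ units of $r_w$ exactly when some $v_i$ dominates $w$. So SC answers YES if and only if at most $k$ vertices dominate the graph.
\end{proof}

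\section{The Parameter $|R|$: Case of Bounded Resources}

\subsection{Enforcing Agreement with Few Resources}
A \emph{claim} is a pair $(i,v)\in[k]\times[n]$. It is \emph{true} under $x\in[n]^k$ if $x_i=v$. With $e_i$ the $i$-th unit vector of $\mathbb Z^k$, put
\[
\varphi(i,v)=(e_i,\ -v\,e_i,\ v^2)\in\mathbb Z^{2k+1}.
\]

\begin{lemma}\label{lem:prices}
Let $\mathcal K$ be a multiset of at most $s$ claims, and let $x\in[n]^k$. All claims of $\mathcal K$ are true under $x$ if and only if there are $m_1,\dots,m_k\in\{0,\dots,s\}$ such that, in every coordinate,
\begin{equation}\label{eq:moments}
\sum_{(i,v)\in\mathcal K}\varphi(i,v)-\sum_{i=1}^km_i\,\varphi(i,x_i)\le0.
\end{equation}
\end{lemma}
\begin{proof}
If all claims are true, let $m_i$ count the claims with first entry $i$. Then the left side of \eqref{eq:moments} is zero.

Conversely, consider the non-negative vector $\lambda=(x_1^2,\dots,x_k^2,2x_1,\dots,2x_k,1)$. It satisfies $\langle\lambda,\varphi(i,v)\rangle=(v-x_i)^2$. Taking the inner product of \eqref{eq:moments} with $\lambda$ gives $\sum_{(i,v)\in\mathcal K}(v-x_i)^2\le0$. So every claim is true.
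\end{proof}

One can read $\lambda$ as a list of prices at which true claims are free and false claims are not. We now turn this into a game.

\begin{definition}
A \textbf{claim system} consists of agents, goals, sets $G_i$, a set $P$ of agents whose sets $G_i$ partition the goals, and a set of claims attached to each goal. A \textbf{selection} is a set of goals that satisfies all agents and contains exactly one goal of each agent in $P$. It is \textbf{consistent} if all claims of its goals are true under a common $x\in[n]^k$.
\end{definition}

\begin{lemma}\label{lem:game}
Given a claim system, we can construct a unary CRG with $2k+2$ resources in which the coalition of all agents is successful if and only if the system has a consistent selection. Its goal graph is that of the system together with $k$ new agents that have private goals. The time is polynomial in $k$, $n$ and the size of the system.
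\end{lemma}
\begin{proof}
Let $s$ be the total number of claims, counted over all goals. For each $i\in[k]$ add an agent with private goals $h_{i,v,m}$, where $v\in[n]$ and $0\le m\le s$. The \emph{cost} of an old goal is the sum of $\varphi$ over its claims, and the cost of $h_{i,v,m}$ is $-m\varphi(i,v)$. Every coordinate of a cost has absolute value at most $M=sn^2$.

Create one resource for each of the $2k+1$ coordinates. The requirement of a goal for this resource is $M$ plus its cost in that coordinate, which is non-negative. Create one more resource, of which every goal needs one unit. Let $P'$ consist of $P$ and the new agents, and put $\ell=|P'|$. Each agent of $P'$ owns $M$ units of each coordinate resource and one unit of the last resource. The other agents own nothing.

The goal sets of the agents in $P'$ partition the goals. So a set that satisfies all agents is within the endowment of the last resource exactly when it consists of a selection and one goal $h_{i,x_i,m_i}$ for each $i$. Such a set has $\ell$ goals, and the endowment of each coordinate resource is $\ell M$. It is therefore feasible exactly when its total cost is at most zero in every coordinate. This is \eqref{eq:moments} for the claims of the selection, and Lemma~\ref{lem:prices} completes the proof.
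\end{proof}

\subsection{Private and Acyclic Games}

\begin{proof}[Proof of Theorem~\ref{thm:resources}]
\emph{Private games.} We reduce from Dominating Set on the vertex set $[n]$. Create an agent for each vertex $w$, and let $P$ contain all these agents. Agent $w$ has one private goal for each $i\in[k]$ and each vertex $v$ that dominates $w$. This goal carries the claim $(i,v)$. A selection whose claims are true under $x$ exists exactly when $\{x_1,\dots,x_k\}$ dominates the graph. Lemma~\ref{lem:game} gives an equivalent private game with $2k+2$ resources.

\emph{Acyclic games.} We reduce from weighted satisfiability of a formula on $y_1,\dots,y_n$. We may assume that $n\ge2$, that $1\le k\le n$, and that negations occur only at variables. Substitute
\[
y_v\ \mapsto\ \bigvee_{i\in[k]}[x_i=v],\qquad
\neg y_v\ \mapsto\ \bigwedge_{i\in[k]}\ \bigvee_{u\ne v}[x_i=u],
\]
and add the conjunct $\bigvee_{u\ne v}([x_i=u]\wedge[x_j=v])$ for all $i<j$. Split the gates until each has fan-in at most two. The result is a monotone formula $\psi$ of polynomial size whose leaves are claims. Some $x\in[n]^k$ satisfies $\psi$ if and only if the given formula has a satisfying assignment of weight $k$.

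For every node $u$ of the tree $\psi$ create goals $\on_u$ and $\off_u$. If $u$ is a leaf, attach its claim to $\on_u$. The agents are as follows.
\begin{itemize}
\item For every node $u$, an agent wants $\{\on_u,\off_u\}$. These agents form $P$.
\item For every OR node $u$, an agent wants $\off_u$ and the goals $\on_w$ of the children $w$ of $u$.
\item For every AND node $u$ and each child $w$ of $u$, an agent wants $\{\off_u,\on_w\}$.
\item For the root $\rho$, an agent wants only $\on_\rho$.
\end{itemize}
Each node $u$ contributes a path from $\on_u$ to $\off_u$, and the agents of the gate $u$ join $\off_u$ to the paths of its children. So the goal graph is a tree. Each $\on_u$ is wanted by two agents, and each $\off_u$ by at most three.

Suppose $x$ satisfies $\psi$. Choose $\on_u$ if $u$ is true under $x$, and $\off_u$ otherwise. This is a consistent selection.

Suppose a selection has all its claims true under $x$. We show by induction from the leaves that $u$ is true whenever $\on_u$ is chosen. For leaves this is the assumption. If $u$ is a gate and $\on_u$ is chosen, then $\off_u$ is not. So $\on_w$ is chosen for some child $w$ of an OR node, and for every child $w$ of an AND node, and $u$ is true. Since $\on_\rho$ is chosen, $x$ satisfies $\psi$. Lemma~\ref{lem:game} now gives the required game.

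\emph{Membership in XP.} Delete the agents outside $C$ and root each tree of the goal graph. For a goal node, compute the requirement vectors of all goal sets in its subtree that satisfy every agent there, recording whether that goal is chosen. For an agent node, do the same for the sets that satisfy every other agent of the subtree, recording whether that agent is satisfied too. A child agent that is not yet satisfied is allowed exactly when its parent goal is chosen. As the game is unary, each table has at most $2(N+1)^{|R|}$ entries. Merging the children one at a time, and then the trees, takes time $N^{O(|R|)}$. We accept if some resulting vector satisfies all agents and is within the endowment of $C$.
\end{proof}

Lemma~\ref{lem:transfer} gives the other entries in the last two rows of Figure~\ref{fig}. The same constructions apply to two classical problems.

\begin{corollary}
With non-negative unary numbers and the dimension $d$ as parameter:
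\begin{enumerate}
\item It is \textup{W[2]}-hard to decide whether one vector can be chosen from each of several given subsets of $\mathbb Z^d$ so that the sum is within a given capacity vector.
\item It is \textup{W[SAT]}-hard to decide whether a two-terminal series-parallel digraph, with $d$ costs on each arc, has a source-to-sink path within $d$ given budgets.
\end{enumerate}
\end{corollary}
\begin{proof}
The first problem is SC on private games. For the second, turn each leaf of $\psi$ into an arc, each AND into a series composition, and each OR into a parallel composition. Then $x$ satisfies $\psi$ exactly when some source-to-sink path carries only claims that are true under $x$. Give the arc of a claim $(i,v)$ the cost $\varphi(i,v)$.

Let $s$ be the number of leaves. For each $i\in[k]$ append in series a bundle of parallel arcs with the costs $-m\varphi(i,v)$, for $v\in[n]$ and $0\le m\le s$. By Lemma~\ref{lem:prices}, $\psi$ is satisfiable exactly when some path has total cost at most zero in every coordinate. To remove negative costs, take a topological numbering $\tau$ and add $sn^2(\tau(w)-\tau(u))$ to each cost of each arc $(u,w)$. This adds the same amount to every source-to-sink path, and we use that amount as each budget.
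\end{proof}

\section{Revisiting the Parameter $|Ag|+|R|$}
The FPT algorithms stated in~\cite{SAK,CHL} rest on the tractability of integer programming with few constraints. That result~\cite{Lenstra} counts all inequalities, including bounds on the variables. The program in Lemma~\ref{lem:program} also needs the $2|G|$ bounds $0\le x_g\le1$, so the result does not apply. The next theorem shows that the algorithms cannot be repaired unless FPT${}={}$W[1]. Its hardness part is close to known results on Subset Sum and Knapsack~\cite{DF2,GKO,KS}; we derive it from Lemma~\ref{lem:game}.

\begin{theorem}\label{thm:both}
Parameterized by $|Ag|+|R|$, on unary games,
\begin{itemize}
\item SC, ESCK and SCRB are \textup{W[1]}-complete,
\item NR, CGRO and RPEGS are \textup{co-W[1]}-complete,
\item SNR is hard for both classes.
\end{itemize}
Hardness holds already for private games.
\end{theorem}
\begin{proof}
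We reduce from Clique with $k\ge2$, on a graph with vertex set $[n]$ and at least one edge. For each pair $i<j$ in $[k]$ create an agent, and let $P$ contain all these agents. The agent has one private goal for every ordered pair $(u,v)$ of adjacent vertices, carrying the claims $(i,u)$ and $(j,v)$. A consistent selection exists exactly when the graph has a $k$-clique. Lemma~\ref{lem:game} gives a private game with $\binom k2+k$ agents and $2k+2$ resources. Lemma~\ref{lem:transfer} extends the hardness to the other problems.

For membership, Lemma~\ref{lem:program} gives inequalities $\sum_uA_{ju}y_u\le b_j$ for $j\in[d]$ and a weight $k$, with $d+k=O(|Ag|+|R|)$. The coefficients are bounded in absolute value by some $B=N^{O(1)}$. Form a structure whose elements are the variables and the integers from $-kB$ to $kB$. It has the relation $\{0\}$ and, for each $j$, the relations $\{(s,u,s'):s'=s+A_{ju}\}$ and $\{s:s\le b_j\}$. Its size is polynomial. An existential sentence guesses $k$ distinct variables and the successive partial sums of each row, and checks them with these relations. The length of the sentence depends only on $d$ and $k$.
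\end{proof}

With binary numbers the lower bounds remain valid and Theorem~\ref{thm:agents} gives the upper bounds. This is the second row of Figure~\ref{fig}.

\section{The Problem Left Open in Chitnis et al.~\cite{CHL}}\label{sec:cc}
A witness against CC may need many goals, because exceeding a bound is not preserved when goals are discarded. We use this to encode \emph{$d$-dimensional Knapsack}. Its input consists of items with non-negative weight vectors $w_j\in\mathbb Z^d$ and non-negative profits $p_j$, a non-negative capacity $c\in\mathbb Z^d$, and a target $T\ge1$. It asks for a set of items of total weight at most $c$ and total profit at least $T$.

\begin{lemma}\label{lem:cc}
Given an instance of $d$-dimensional Knapsack, we can construct in polynomial time an instance of CC with two agents and $d+2$ resources such that Knapsack answers YES if and only if CC answers NO. Unary instances remain unary.
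\end{lemma}
\begin{proof}
The goals are the items and two further goals $h_1,h_2$. Agent $i\in\{1,2\}$ wants only $h_i$, and $C_i=\{i\}$. Item $j$ has the requirement vector $(w_j,p_j,0)$, and each $h_i$ has $(0,0,1)$. Agent $1$ owns $(c,\sum_jp_j,1)$ and agent $2$ owns $(0,0,1)$. The bound is $\bb=(c,T-1,1)$.

Let $H_1\in\suc(C_1)$ and $H_2\in\suc(C_2)$; both families are non-empty. The union contains $h_1$ and $h_2$, so it never respects $\bb$. The set $H_2$ always respects $\bb$. Hence CC answers NO exactly when some $H_1$ does not respect $\bb$. The possible sets $H_1$ consist of $h_1$ and any items of total weight at most $c$. Such a set violates $\bb$ exactly when its profit is at least $T$.
\end{proof}

\begin{theorem}
The problem CC is
\begin{itemize}
\item \textup{co-NP}-complete for two agents and three resources, with binary numbers,
\item \textup{co-NP}-complete for two agents and any number of resources, with unary numbers,
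\item \textup{co-W[1]}-hard and in \textup{XP} when parameterized by $|Ag|+|R|$, with unary numbers.
\end{itemize}
\end{theorem}
\begin{proof}
A pair $H_1,H_2$ certifies a NO answer, so CC is in co-NP. The first claim follows from Lemma~\ref{lem:cc} and the NP-hardness of Knapsack with $d=1$. The second follows because Independent Set is a unary Knapsack instance with one dimension per edge.

For the third, take a private unary instance of SC from Theorem~\ref{thm:both}, where $C=Ag$ and every goal is wanted. Make each goal an item of profit one, with its requirements as weights and the endowment of $C$ as capacity. For each agent add a dimension of capacity one in which exactly its goals have weight one. Profit $|C|$ is attainable if and only if $C$ is successful. The dimension is $|Ag|+|R|$, so Lemma~\ref{lem:cc} gives co-W[1]-hardness.

For membership in XP, process the goals in order and decide for each whether it joins $H_1$, $H_2$, both or neither. It suffices to remember the requirement vectors of $H_1$, $H_2$ and $H_1\cup H_2$, and the agents satisfied by $H_1$ and by $H_2$. There are at most $4^{|Ag|}(N+1)^{3|R|}$ states.
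\end{proof}

\section{Conclusions and Directions for Future Work}
With few agents, deciding success is exactly as hard as Dominating Set, and the size of the numbers does not matter. With few resources and unary numbers, it is at least as hard as Dominating Set for private games, and at least as hard as weighted formula satisfiability for acyclic games. Bounding both lowers the unary problem to W[1]-completeness.

Three gaps remain. First, we have no upper bound that matches the hardness in Theorem~\ref{thm:resources}; in particular, we do not know whether unary acyclic SC parameterized by $|R|$ lies in W[P]. Second, binary SC parameterized by $|Ag|+|R|$ is W[1]-hard and in W[2], the same gap as for parameterized Subset Sum. Third, we have not determined a class for which unary CC is complete. Our W[2]-hardness proof gives each agent many alternatives, and we do not know whether it extends to plain 0/1 multidimensional Knapsack.

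\end{document}
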